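\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\os}{o_*(1)}

\title{On the long-time statistics of fixed time-step simulations of bidimensional spiking neuron models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\itshape
Firing rates and interspike interval distributions of spiking models are usually computed with the Euler scheme, a fixed time step $\tau$ and a voltage cutoff $\theta$. For a chaotic neuron, a small error on each spike does not guarantee a small error on these statistics. We study single neurons with constant input, a superquadratic nonlinearity and nonzero subthreshold adaptation, on a trapping region where the interspike interval has no critical point. We show that the simulated neuron is chaotic whatever the true spike pattern, with a Lyapunov exponent that diverges as the scheme converges. We then prove that this numerical chaos selects the right statistics. If the adaptation map is hyperbolic or of Collet--Eckmann type, and $\tau$ and $\theta$ satisfy an explicit relation, every limit of the simulated statistics is an average of physical measures of the exact model. When the physical measure is unique, the firing rate and the interval distributions converge. For the exponential model it suffices that $(\frac12+\delta)\log\frac1\tau\le\theta\le\tau^{-1/2+\delta}$. The constant $\frac12$ in the lower bound is sharp: we construct a chaotic neuron and a sequence of cutoffs for which finer time steps, and even exact integration, give asymptotically regular spiking on an interval of initial conditions.
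\end{abstract}

\section{Introduction}

Integrate-and-fire neurons with an adaptation variable reproduce regular spiking, bursting and chaotic firing with two equations and a reset rule \citep{izh,bg,t08,tb,rubin}. They are commonly simulated on a fixed time grid, and the quantities reported are usually averages over long spike trains. \citet{t10} showed that the error constants of such schemes diverge with the voltage cutoff and that the errors can alter the spike pattern. He also proposed an algorithm that computes each spike to a prescribed precision.

This leaves open whether the long-time averages are right. The spike train is governed by a unimodal map, and the statistics of a chaotic unimodal map can change completely under an arbitrarily small smooth perturbation \citep{thun,dk}. No error bound for a single spike can therefore settle the question. We answer it under the assumptions below, by using the structure of the error as well as its size.

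The models are
\begin{equation}\label{eq:model}
\dot v=f(v,w):=F(v)-w+I,\qquad \dot w=g(v,w):=a(bv-w),
\end{equation}
with $a>0$, $b\neq0$ of either sign, and $I$ constant. When $v$ blows up, a spike is fired and the state is reset to $(c,w+d)$.

\begin{Assump}\label{A1}
$F$ is $C^3$ and convex. There are $\varepsilon,K>0$ such that $F(v)\ge v^{2+\varepsilon}$ and $F''(v)\le KF'(v)$ for all large $v$.
\end{Assump}

This covers the exponential model $F(v)=e^v-v$ and the quartic model $F(v)=v^4+\alpha v$. It excludes the quadratic model, in which $w$ blows up together with $v$.

Say that $x$ \emph{fires} if the solution starting from $(c,x)$ has $v\to+\infty$ at a finite time $T(x)$ while $w$ stays bounded. Then $T(x)$ is the interspike interval, and $\Phi(x)=w(T(x)^-)+d$ is the \emph{adaptation map} of \citet{tb}.

\begin{Assump}\label{A2}
$J$ is a finite union of disjoint compact intervals, every point of $J$ fires, $\Phi(J)\subset\operatorname{int}J$, and $T'$ does not vanish on $J$.
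\end{Assump}

The condition on $T'$ is automatic when $b<0$. When $b>0$ it holds, for instance, if $F'(v)+a\ge2\sqrt{ab}$ along the orbits (Lemma~\ref{lem:mono}). Assumptions \ref{A1} and \ref{A2} are in force throughout.

The map $\Phi$ is $C^3$. Its only possible critical point is $w^*=F(c)+I$, which is nondegenerate (Lemma~\ref{lem:exact}). If $w^*\in J$, put
\[
z_k=\Phi^k(w^*),\qquad D_k=|(\Phi^k)'(z_1)|.
\]
For an invariant probability $\nu$, let $h(\nu)$ be its entropy and $\chi(\nu)=\int\log|\Phi'|\,d\nu$ its Lyapunov exponent. Its \emph{basin} is the set of points whose empirical measures converge to $\nu$. It is \emph{physical} if the basin has positive Lebesgue measure. A cycle is \emph{attracting} if its multiplier has modulus less than one.

\begin{Assump}\label{A3}
\leavevmode
\begin{enumerate}
\item Either $w^*\notin J$, or its orbit converges to an attracting cycle, or it satisfies the Collet--Eckmann and slow recurrence conditions
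\[
\liminf_{k\to\infty}\tfrac1k\log D_k>0,\qquad \lim_{k\to\infty}\tfrac1k\log|z_k-w^*|=0 .
\]
\item No ergodic invariant probability of $\Phi$ on $J$ has $\chi=0$.
\end{enumerate}
\end{Assump}

By the work of \citet{am}, this holds for almost every parameter in any nontrivial analytic family of unimodal maps (Lemma~\ref{lem:typical}). Appendix~\ref{app:ex} constructs chaotic exponential and quartic neurons satisfying all three assumptions.

In section~\ref{sec:one} we prove that, for small steps and large cutoffs, the adaptation map of the Euler scheme is piecewise expanding with diverging slope (Theorem~\ref{th:chaos}). In section~\ref{sec:stat} we prove the main result, Theorem~\ref{th:main}. Under Assumption~\ref{A3} and the relation \eqref{eq:adm} between step and cutoff, the simulated statistics accumulate only on averages of physical measures of $\Phi$. No noise is added, no step size satisfying \eqref{eq:adm} is excluded, and the grid need not resolve the upstroke of the spike. In section~\ref{sec:disc} we show that the exponent in \eqref{eq:adm} is sharp for the exponential and quartic models, and that exact integration up to the cutoff can fail where the Euler scheme succeeds (Theorem~\ref{th:sharp}).

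Error analyses of grid-based neuron simulations go back at least to \citet{hansel}. The recent strong and weak bounds of \citet{dou} for leaky networks grow with the time horizon, except in contracting regimes. That sampling can turn a stable regime into small-amplitude chaos is known in control theory as micro-chaos \citep{hs,gk}, and Theorem~\ref{th:chaos} is an instance of it.

The closest relatives of Theorem~\ref{th:main} are the stochastic stability theorems for unimodal maps of \citet{by}, \citet{bv} and \citet{shen}. They assume independent random perturbations. Here the perturbation is a deterministic, discontinuous function of the state, and its bias may be much larger than its fluctuations. We borrow the identification of limits through the entropy formula from \citet{tsujii} and \citet{cy}, and the binding argument from \citet{bc}. The principle that a loss of Lyapunov exponent costs entropy appears in another setting in \citet{bcs}. The estimate that replaces randomness is Proposition~\ref{prop:key}.

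\section{The Euler Scheme over One Spike}\label{sec:one}

Starting from $(v_0,w_0)=(c,x)$, the scheme computes, in exact arithmetic,
\[
v_{n+1}=v_n+\tau f(v_n,w_n),\qquad w_{n+1}=w_n+\tau g(v_n,w_n)
\]
up to the first index $N=N(x)$ with $v_N\ge\theta$. The simulated interspike interval is $\tau N(x)$ and the simulated adaptation map is $\Psi(x)=w_N+d$. We write $T_\theta$ and $\Phi_\theta$ for the corresponding quantities when \eqref{eq:model} is solved exactly up to $v=\theta$.

Let $\theta_-$ be the largest solution of $\theta_-+\tau F(\theta_-)=\theta$, and set
\[
\rho(\theta)=\int_\theta^\infty\frac{v\,dv}{F(v)},\qquad
E=\tau\theta\log\frac1\tau+\rho(\theta),\qquad \sigma=\tau\theta_- .
\]
The number $E$ will bound the error made on one spike, and $\sigma$ measures how much this error fluctuates. All estimates refer to the limit
\begin{equation}\label{eq:limit}
\tau\to0,\qquad\theta\to\infty,\qquad E\to0,
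\end{equation}
in which $\theta_-\to\infty$ and $\sigma\to0$. They are uniform in $x\in J$, and constants $C$ do not depend on $\tau$ or $\theta$.

By Lemma~\ref{lem:exact} there are constants $B$ and $R_0$ with the following properties. The exact orbits satisfy $|w|\le B-1$, and for $v\ge R_0$ they are graphs $w=W(v)$, $t=t(v)$. On the half-strip $v\ge R_0-2$, $|w|\le B$, we have $1\le F/2\le f\le2F$, and $F(v)/v$ is increasing.

\subsection{Precision of the spike time and of the reset value}

The first lemma is a version of the error analysis of \citet{t10} that is uniform in the cutoff. It uses his parametrization of the orbit by the voltage.

\begin{lemma}\label{lem:error}
We have $|\Psi-\Phi_\theta|+|\tau N-T_\theta|\le C\tau\theta\log(1/\tau)$, and hence $|\Psi-\Phi|+|\tau N-T|\le CE$. Moreover $|w_n|\le B$ for $n\le N$, and $\Psi(J)\subset J$.
\end{lemma}

\begin{proof}
Up to the first index $m$ with $v_m\ge R_0$ the orbits stay in a compact set, and the error is $O(\tau)$. For $n\ge m$ put $F_n=F(v_n)$, $H=(g/f,1/f)$ and
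\[
e_n=(w_n-W(v_n),\ n\tau-t(v_n)).
\]
We work as long as $|w_n|\le B$ and $n\tau\le\max T+1$. The bound obtained below is $o(1)$, so neither restriction is reached before the spike. We have
\[
e_{n+1}-e_n=\int_{v_n}^{v_{n+1}}\bigl[H(v_n,w_n)-H(v,W(v))\bigr]dv,\qquad v_{n+1}-v_n\le2\tau F_n .
\]
On the half-strip,
\[
|H|\le\frac{Cv}{F},\qquad|\partial_wH|\le\frac CF,\qquad
\Bigl|\frac{d}{dv}H(v,W(v))\Bigr|\le\frac{CvF'}{F^2}.
\]
By the second bound, replacing $w_n$ by $W(v_n)$ in the integral costs $C\tau|e_n|$. By the first bound, the remaining integral is at most $C\tau\theta$, which we use for the last two steps. For the other steps the third bound gives
\[
C\tau\theta\,(1-F_n/F_{n+1})\le C\tau\theta\log(F_{n+1}/F_n).
\]
These terms telescope. Since $\tau F_{N-2}/2\le v_{N-1}<\theta\le1/\tau$, their sum is at most $C\tau\theta\log(1/\tau)$. Gronwall's inequality gives the same bound for $e_n$.

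By the first bound again, $W$ and $t$ vary by at most $C\tau\theta$ between $\theta$ and $v_N$. The comparison with $\Phi$ and $T$ follows from Lemma~\ref{lem:exact}.
\end{proof}

\subsection{The simulated neuron is chaotic}

We use an auxiliary voltage $R>R_0$. The symbol $\os$ denotes a quantity that tends to zero when one first takes the upper limit of its modulus in \eqref{eq:limit} and then lets $R\to\infty$. For example, if $v_m=R+o(1)$, then $\tau(N-m)=\os$ by Lemma~\ref{lem:error}.

Derivatives of Euler orbits, and differences of two Euler orbits, solve a recursion
\begin{equation}\label{eq:lin}
\binom{p_{n+1}}{q_{n+1}}=
\begin{pmatrix}1+\tau k_n&-\tau\\ \tau ab&1-\tau a\end{pmatrix}\binom{p_n}{q_n}.
\end{equation}
For a derivative, $k_n=F'(v_n)$. For a difference, $k_n$ is the divided difference
\[
F[u,v]=\frac{F(v)-F(u)}{v-u},\qquad F[v,v]=F'(v),
\]
of the two voltages. Put $P_n=\prod_{i<n}(1+\tau k_i)$. Let $\varphi>0$ be the continuous function of Lemma~\ref{lem:exact}, for which
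\begin{equation}\label{eq:dPhi}
\Phi'(x)=(w^*-x)\,e^{-aT(x)}/\varphi(x).
\end{equation}

\begin{lemma}\label{lem:lin}
Let $x\in J$ and $N=N(x)$, and let $m$ satisfy $v_m=R+o(1)$. Suppose that $k_n=F'(v_n)+o(1)$ uniformly for $n<m$, and that $k_n\ge0$ for $m\le n<N$. Then $P_m=(1+\os)F(R)/\varphi$, and the solution of \eqref{eq:lin} starting from $(0,1)$ satisfies
\begin{align*}
p_n&=-(1+\os)\,T'\varphi\,P_n\qquad(m\le n\le N),\\
q_N&=-(1+\os)\,ab\,T'\varphi\;\tau\sum_{n=m}^{N-1}P_n+O(R).
\end{align*}
\end{lemma}

\begin{proof}
Up to the index $m$, \eqref{eq:lin} converges to the variational equation of \eqref{eq:model}. Lemma~\ref{lem:exact} therefore gives the assertions on $P_m$ and $p_m$, together with $q_m=O(R)$ and $q_m/P_m=\os$.

For $n\ge m$ the sequence $P_n$ is nondecreasing, so
\[
\frac{|q_n|}{P_n}\le\frac{|q_m|}{P_m}+a|b|\tau(N-m)\max_{m\le i\le n}\frac{|p_i|}{P_i},
\qquad
\frac{p_{n+1}}{P_{n+1}}=\frac{p_n}{P_n}-\frac{\tau q_n}{P_{n+1}} .
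\]
Since $\tau(N-m)=\os$, the ratio $p_n/P_n$ stays bounded and varies by $\os$. This proves the estimate on $p_n$, because $|T'\varphi|$ is bounded below. Finally,
\[
q_N=(1-\tau a)^{N-m}q_m+\tau ab\sum_{n=m}^{N-1}(1-\tau a)^{N-1-n}p_n. \qedhere
\]
\end{proof}

\begin{theorem}\label{th:chaos}
Under Assumptions \ref{A1} and \ref{A2}, the following holds sufficiently far along the limit \eqref{eq:limit}. On each component of $J$, the function $N$ is monotone and takes finitely many values. On each of its level intervals, $\Psi$ is the restriction of a $C^3$ function and
\[
|\Psi'|\ge\theta_-/C .
\]
Consequently $\Psi$ has finitely many ergodic absolutely continuous invariant probabilities. Their basins cover almost all of $J$, and their Lyapunov exponents for $\Psi$ are at least $\log\theta_--C$.
\end{theorem}

\begin{proof}
Fix $R$ large and take $k_n=F'(v_n)$, so that $(p_n,q_n)=\partial_x(v_n,w_n)$. Write $f_n=f(v_n,w_n)$. For $m\le n\le N-2$, convexity and $|g|\le Cf$ give
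\[
f_{n+1}\le f_n\bigl(1+\tau F'(v_{n+1})+C\tau\bigr).
\]
Hence $f_n\le CP_{n+1}$ in this range, and
\[
C\tau\sum_{n=m}^{N-1}P_n\ge\tau\sum_{n=m}^{N-2}f_n=v_{N-1}-v_m .
\]
Since $v_N\ge\theta$, we have $v_{N-1}\ge\theta_--C\tau$. Lemma~\ref{lem:lin} now gives $|q_N|\ge\theta_-/C$.

The function $N$ is bounded, and it is locally constant except where $v_N=\theta$. At such a point $p_N$ has the sign of $-T'$, so $N$ jumps by one in the direction in which $T$ varies. Thus $N$ is monotone on each component.

The last assertions are the classical theorem on piecewise $C^2$ maps with finitely many branches and $\inf|\Psi'|>1$ \citep{ly,liy}.
\end{proof}

We call these invariant probabilities the \emph{numerical measures}. They describe the long-time behaviour of the simulation for almost every initial condition.

\subsection{Counting the preimages of a reset value}

The graph of $\Psi$ is a sawtooth lying along the graph of $\Phi$. Its slope is wrong by an unbounded factor, but a horizontal line meets many teeth. The next proposition says that these two effects compensate: $\Psi$ concentrates Lebesgue measure asymptotically no more than $\Phi$ does. The leading constant must be exactly $1$, since the bound will be iterated.

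\begin{proposition}\label{prop:key}
There is $\eta_0>0$ with the following property. Let $U\subset J$ be an interval of length $o(1)$ at distance $D$ from $w^*$. Suppose that $|U|+E\le\eta D$ with $\eta\le\eta_0$. Then, uniformly in $y$,
\[
\sum_{x\in U,\ \Psi(x)=y}\frac{|\Phi'(x)|}{|\Psi'(x)|}\le1+C\eta+o(1).
\]
\end{proposition}

\begin{proof}
Let $x_1,\dots,x_M$ be the preimages, ordered so that the final voltages $s_i$ of their Euler orbits satisfy $s_1\le\dots\le s_M$. On $U$ the functions $T$, $T'$, $\varphi$ and $\tau N$ vary by $o(1)$. We can therefore fix one integer $r$, with $\tau r=\os$, such that every one of these orbits has voltage $R+o(1)$ exactly $r$ steps before its end.

\emph{Step 1: a determinant identity.} Fix $i<M$. By Theorem~\ref{th:chaos}, the orbits of $x_i$ and $x_{i+1}$ have different lengths, say $N$ and $N+l$ in some order. By Lemma~\ref{lem:error}, $l\tau\le C(|U|+E)$.

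Delete the first $l$ points of the longer orbit. This leaves two orbits $(v_n^\pm,w_n^\pm)$, $0\le n\le N$, labelled so that
\[
v_N^-=s_i,\qquad v_N^+=s_{i+1},\qquad w_N^-=w_N^+ .
\]
They are $o(1)$ apart up to the index $m=N-r$. Since $f(c,x)=w^*-x$,
\[
|v_0^+-v_0^-|\ge l\tau(D-Cl\tau)\ge(1-C\eta)\tau D .
\]
Their difference solves \eqref{eq:lin} with $k_n=F[v_n^-,v_n^+]$. Let $(p_n,q_n)$ and $P_n$ be as in Lemma~\ref{lem:lin} for these coefficients.

The matrix in \eqref{eq:lin} has determinant $(1+\tau k_n)(1-\tau a+O(\tau^2))$. Comparing the determinant of the two solutions at $n=0$ and at $n=N$ gives
\begin{equation}\label{eq:wr}
(s_{i+1}-s_i)\,|q_N|\ge(1-C\eta-o(1))\,\tau D\,e^{-aT}P_N .
\end{equation}

\emph{Step 2: comparison of $q_N$ with $\Psi'(x_{i+1})$.} Put $\Delta_n=(v_n^--v_n^+)_+$. For $m\le n<N$,
\[
\Delta_{n+1}\ge\Delta_n+\tau\bigl(F(v_n^-)-F(v_n^+)\bigr)_+-2B\tau ,
\]
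and $\Delta_N=0$. By convexity and $F''\le KF'$,
\[
\tau\sum_{n=m}^{N-1}\bigl(k_n-F'(v_n^+)\bigr)_+
\le K\tau\sum_{n=m}^{N-1}\bigl(F(v_n^-)-F(v_n^+)\bigr)_+\le2KB\tau r=\os .
\]
Hence $P_n/P_m\le(1+\os)\prod_{j=m}^{n-1}(1+\tau F'(v_j^+))$ for $m\le n\le N$. Apply Lemma~\ref{lem:lin} both to $q_N$ and to $\Psi'(x_{i+1})$. The terms $O(R)$ are negligible because $|\Psi'|\to\infty$, so
\begin{equation}\label{eq:cmp}
|q_N|\le(1+\os)\,|\Psi'(x_{i+1})| .
\end{equation}

\emph{Step 3: summation.} Let $B'=B+|I|$ and $G(v)=v+\tau(F(v)+B')$. On $[R_0-2,\infty)$ we have $G'\ge1$, and along the last $r$ steps of each orbit
\[
G(v_n)-2B'\tau\le v_{n+1}\le G(v_n).
\]
By backward induction, the points $u_n^\pm=G^{-(N-n)}(v_N^\pm)$ are defined for $m\le n\le N$ and satisfy $v_n^\pm-2B'\tau(N-n)\le u_n^\pm\le v_n^\pm$.

Divided differences of a convex function are nondecreasing in both arguments. With $\xi_i=G^{-r}(s_i)$, it follows that
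\begin{equation}\label{eq:tel}
\frac{P_N}{P_m}\ge\prod_{n=m}^{N-1}\bigl(1+\tau F[u_n^-,u_n^+]\bigr)=\frac{s_{i+1}-s_i}{\xi_{i+1}-\xi_i}.
\end{equation}
Moreover $s_M\le G(\theta)\le G(s_1)$, so
\[
\xi_M-\xi_1\le G(\xi_1)-\xi_1\le(1+\os)\,\tau F(R).
\]
Combine \eqref{eq:wr}--\eqref{eq:tel} with the value of $P_m$, and sum over $i$:
\[
\sum_{i=2}^M\frac1{|\Psi'(x_i)|}
\le(1+C\eta+\os)\frac{e^{aT}\varphi}{\tau D F(R)}(\xi_M-\xi_1)
\le(1+C\eta+\os)\frac{e^{aT}\varphi}{D}.
\]
By \eqref{eq:dPhi}, $|\Phi'|\le(1+\eta+o(1))De^{-aT}/\varphi$ on $U$. The term $i=1$ contributes $O(1/\theta_-)$. The sum in the statement does not depend on $R$, so we may let $R\to\infty$.
\end{proof}

\section{Statistics of Long Spike Trains}\label{sec:stat}

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Let $\tau_j\to0$ and $\theta_j\to\infty$ satisfy
\begin{equation}\label{eq:adm}
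E\le\sigma^\gamma\qquad\text{for some fixed }\gamma\in(\tfrac12,1).
\end{equation}
Let $\nu_j$ be any numerical measure for $(\tau_j,\theta_j)$. Then every weak limit point of $(\nu_j)$ is either the invariant probability on an attracting cycle of $\Phi$, or an average of ergodic absolutely continuous invariant probabilities of $\Phi$.

If $\Phi$ has only one physical measure $\mu$ on $J$, then $\nu_j\to\mu$. In that case, for every $k\ge1$ and every continuous $H:\mathbb R^k\to\mathbb R$, the limit
\[
\lim_{n\to\infty}\frac1n\sum_{i<n}H\bigl(\tau N(\Psi^ix),\dots,\tau N(\Psi^{i+k-1}x)\bigr)
\]
exists for almost every $x\in J$ when $j$ is large. As $j\to\infty$, it converges in $L^\infty(J)$ to $\int H(T,T\circ\Phi,\dots,T\circ\Phi^{k-1})\,d\mu$. In particular, the simulated firing rate converges to $1/\int T\,d\mu$.
\end{theorem}

Since $\sigma\log(1/\tau)\le E$, condition \eqref{eq:adm} implies \eqref{eq:limit}. Since $\sigma\ge\tau$ eventually, it is enough that $E\le\tau^\gamma$. We omit the index $j$ where possible and write $x_i=\Psi^i(x)$.

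The proof shows that the simulated orbits have too many different itineraries for the limit measure to have entropy below its Lyapunov exponent. Let $\mathcal A$ be the partition of $J$ into its components, the one containing $w^*$ being cut at $w^*$. The \emph{itinerary} of an orbit is the sequence of elements of $\mathcal A$ that it visits.

\subsection{The set of orbits with a given itinerary}

Put $u(x)=\max(|x-w^*|,\sigma^{1/2})$.

\begin{lemma}\label{lem:weight}
There is a sequence $\eta_j\to0$ such that the weight
\[
\omega(x)=\begin{cases}(1-\eta_j)|\Phi'(x)|,&|x-w^*|\ge\sigma^{1/6},\\
u(x)/(\log\sigma)^2,&|x-w^*|<\sigma^{1/6},\end{cases}
\]
has the following property for large $j$. If $Z$ is the set of points with a prescribed itinerary of any length $n$, then
\begin{equation}\label{eq:cyl}
\int_Z\prod_{i<n}\omega(x_i)\,dx\le|J| .
\end{equation}
\end{lemma}

\begin{proof}
Fix $A\in\mathcal A$ and $y$. We split the preimages of $y$ in $A$ into three groups.

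Those with $|x-w^*|\ge\sigma^{1/6}$ satisfy $|\Phi(x)-y|\le C\sigma^\gamma$. By \eqref{eq:dPhi} they lie in one interval of length $C\sigma^{1/3}$. Proposition~\ref{prop:key}, with $\eta=C\sigma^{1/6}$, bounds their sum of $|\Phi'|/|\Psi'|$ by $1+o(1)$.

The zone $\sigma^{1/2}\le|x-w^*|<\sigma^{1/6}$ is covered by $O(|\log\sigma|)$ intervals to which Proposition~\ref{prop:key} applies with $\eta=\eta_0$, because $E=o(\sigma^{1/2})$. In this zone the sum of $u/|\Psi'|$ is $O(|\log\sigma|)$.

On $|x-w^*|<\sigma^{1/2}$, the function $N$ takes at most $C\sigma^{1/2}/\tau$ values, and each gives at most one preimage. Here the sum of $u/|\Psi'|$ is at most $C\sigma/(\tau\theta_-)=C$.

So if $\eta_j\to0$ slowly enough, the sum of $\omega/|\Psi'|$ over all the preimages in $A$ is at most $1$. By a change of variables, $\int_A\omega\cdot(H\circ\Psi)\,dx\le\int_JH\,dx$ for every $H\ge0$. Applying this $n$ times gives \eqref{eq:cyl}.
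\end{proof}

\subsection{Passages near the critical point}

The weight is small near $w^*$. After a close passage, however, the orbit copies the itinerary of $w^*$ for long enough to recover more than it lost.

\begin{lemma}\label{lem:bind}
Suppose that $w^*\in J$ satisfies the Collet--Eckmann and slow recurrence conditions. There are $\kappa,\delta_0>0$ with the following property. For large $j$ and every $x\in J$ with $|x-w^*|<\delta_0$, there is an integer $\ell=\ell(x)\asymp\log(1/u(x))$ such that $x_k$ and $z_k$ lie in the same element of $\mathcal A$ for $1\le k\le\ell$, and
\[
\sum_{k=0}^{\ell}\log\omega(x_k)\ge\kappa(\ell+1).
\]
\end{lemma}

\begin{proof}
Write $u=u(x)$. In this proof $o(1)$ refers to $u\to0$ and $j\to\infty$. Let $\ell$ be the first integer with $D_\ell\ge u^{-\gamma-1/2}$. Then $\ell\asymp\log(1/u)$, and slow recurrence gives $|z_k-w^*|\ge u^{o(1)}$ for $1\le k\le\ell$.

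Both $\sup|\Psi-\Phi|$ and $|x_1-z_1|$ are at most $C_0u^{2\gamma}$. With $C_1=2C_0\sum_{i\ge0}D_i^{-1}$, we claim that
\begin{equation}\label{eq:bind}
|x_k-z_k|\le C_1u^{2\gamma}D_{k-1}\le C_1u^{\gamma-1/2}\qquad(1\le k\le\ell).
\end{equation}
Suppose this holds up to $k$. Since $\gamma>1/2$, we have $\sum_{1\le i\le k}|x_i-z_i|/|z_i-w^*|=o(1)$. Any product of values of $|\Phi'|$ at points between $x_i$ and $z_i$, over distinct indices $1\le i\le k$, is thus within a factor $2$ of the same product at the points $z_i$. The mean value theorem then gives
\[
|x_{k+1}-z_{k+1}|\le2C_0u^{2\gamma}\sum_{i=0}^kD_k/D_i,
\]
which proves the claim.

It follows that the itineraries agree, and that $|x_k-w^*|\ge u^{1/3}\ge\sigma^{1/6}$ for $1\le k\le\ell$. In both cases of the definition of $\omega$ we have $\omega(x)\ge u^{1+o(1)}$. Therefore
\[
\prod_{k=0}^\ell\omega(x_k)\ge u^{1+o(1)}(1-\eta_j)^\ell D_\ell/2\ge u^{-(\gamma-1/2)+o(1)} . \qedhere
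\]
\end{proof}

\subsection{Entropy of the limit measure}

We use three known facts about $C^3$ interval maps with finitely many critical points, all nondegenerate. They apply because $\Phi|_J$ extends to such a map.

\begin{itemize}
\item[(a)] An ergodic measure that is not carried by an attracting cycle satisfies $0\le h\le\chi$ \citep{ruelle,prz}. See also \citet[Proposition A.1]{rl}.
\item[(b)] An ergodic measure with $h=\chi>0$ is absolutely continuous \citep{led,dobbs}.
\item[(c)] Entropy is upper semicontinuous \citep{ms}. Hence, on a compact invariant set $\Lambda$,
\[
h(\nu)=\inf_{\psi\text{ continuous}}\Bigl(\mathcal P(\psi)-\int\psi\,d\nu\Bigr),
\qquad
\mathcal P(\psi)=\sup_{\nu'}\Bigl(h(\nu')+\int\psi\,d\nu'\Bigr),
\]
where $\nu'$ ranges over the invariant probabilities on $\Lambda$ \citep[Theorem 9.12]{walters}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Pass to a subsequence along which $\nu_j\to\nu$ and the supports of the $\nu_j$ converge to a compact set $\Lambda$ in the Hausdorff metric. Since $\Psi\to\Phi$ uniformly, $\nu$ is $\Phi$-invariant, $\nu(\Lambda)=1$ and $\Phi(\Lambda)\subset\Lambda$.

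\emph{Step 1: attracting cycles.} Suppose that $\Lambda$ contains an attracting cycle. The cycle has arbitrarily small open neighbourhoods $V$ with $\Phi(\overline V)\subset V$. For large $j$ we have $\Psi(V)\subset V$ and $\nu_j(V)>0$, so $\nu_j(V)=1$ by ergodicity. Thus $\nu$ is carried by the cycle.

From now on $\Lambda$ contains no attracting cycle. By (a), every invariant probability on $\Lambda$ has $0\le h\le\chi$. In particular, $\log|\Phi'|$ is $\nu$-integrable. By Assumption~\ref{A3}(i), either $w^*\notin\Lambda$ or Lemma~\ref{lem:bind} applies.

\emph{Step 2: counting itineraries.} Fix $\eta>0$ and a continuous function $\psi$ on $J$ with $\mathcal P(\psi)\le0$. Let $X_j$ be the set of points whose whole $\Psi$-orbit lies in the support of $\nu_j$, so that $\nu_j(X_j)=1$. Define
\[
Z_{n,j}=\sum_{\mathbf A\in\mathcal A^n}\ \sup\Bigl\{\exp\sum_{i<n}\psi(x_i):\ x\in X_j\text{ has itinerary }\mathbf A\Bigr\},
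\]
with $\sup\emptyset=0$. Define $Z_n$ in the same way, using $\Phi$-orbits in $\Lambda$ and the closures of the elements of $\mathcal A$. By compactness, $\limsup_jZ_{n,j}\le Z_n$.

Consider the compact system of pairs formed by a point of $\Lambda$ and one of its itineraries. Pairs with different words of length $n$ are separated within time $n$. The exponential growth rate of $Z_n$ is therefore at most the pressure of $\psi$ on this system. The projection to $\Lambda$ is injective except over the preimages of $w^*$. These have zero mass for every invariant measure, since $w^*$ is not a periodic point of $\Lambda$. By the variational principle, the pressure is $\mathcal P(\psi)\le0$.

Choose $k$ with $Z_k\le e^{\eta k}$. Since $Z_{n,j}$ is submultiplicative in $n$, there is a constant $C_k$ such that
\begin{equation}\label{eq:Z}
Z_{n,j}\le C_ke^{2\eta n}\qquad\text{for all $n$ and all large $j$.}
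\end{equation}

\emph{Step 3: removing the close passages.} Fix a small $\delta>0$ and read an orbit from time $0$. When a time $i$ with $|x_i-w^*|<\delta$ is reached, call $[i,i+\ell(x_i)]$ an \emph{excursion} and resume after it. The remaining times are \emph{free}. If $w^*\notin\Lambda$, take $\delta$ so small that there are no excursions in $X_j$ for large $j$, and set $\kappa=1$.

For large $j$, every excursion has length at least $L$, where $L=L(\delta)\to\infty$ as $\delta\to0$. At most $n/L+1$ excursions meet $[0,n)$. The number of ways to place them thus grows in $n$ at an exponential rate that tends to $0$ with $\delta$.

Once they are placed, the itinerary is determined by its free stretches and by the first letter of each excursion. Apply \eqref{eq:cyl} to the whole itinerary and \eqref{eq:Z} to each free stretch. Each placement then contributes at most $|J|(C_k\#\mathcal A)^{n/L+2}e^{2\eta n}$ to the integral below. So for $\delta$ small enough, independently of $j$, and for large $n$,
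\[
\int_{X_j}\exp\Bigl(\sum_{i<n}\log\omega(x_i)+\sum_{i<n,\ i\text{ free}}\psi(x_i)\Bigr)dx\le e^{3\eta n}.
\]
By Markov's inequality and the Borel--Cantelli lemma, the exponent is eventually at most $4\eta n$ for Lebesgue-almost every $x\in X_j$. The same then holds for $\nu_j$-almost every $x$.

Take such a point in the basin of $\nu_j$. Let $\lambda_j$ be a limit point of $\frac1n\sum_{i<n,\ i\text{ free}}\delta_{x_i}$. Then $\lambda_j\le\nu_j$, and $\lambda_j$ is carried by $\{|x-w^*|\ge\delta\}$. For fixed $j$, the excursion lengths and $|\log\omega|$ are bounded, so an incomplete last excursion is negligible. Lemma~\ref{lem:bind} gives
\[
\int(\log\omega+\psi)\,d\lambda_j+\kappa\,(1-\lambda_j(J))\le4\eta .
\]
On $\{|x-w^*|\ge\delta\}$, $\log\omega$ converges uniformly to the continuous function $\log|\Phi'|$. A limit point $\lambda\le\nu$ of $(\lambda_j)$ therefore satisfies
\begin{equation}\label{eq:free}
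\int(\log|\Phi'|+\psi)\,d\lambda+\kappa\,(1-\lambda(J))\le4\eta .
\end{equation}
Given two functions $\psi$ with $\mathcal P(\psi)\le0$, we can use the same $\delta$ and the same points $x$ for both. Then \eqref{eq:free} holds for both with the same $\lambda$.

\emph{Step 4: the entropy formula.} Choose $s>0$ such that $\int\log^+(s/|\Phi'|)\,d\nu\le\eta$, and put $\psi_0=-\log\max(|\Phi'|,s)$. Since $\psi_0\le-\log|\Phi'|$, fact (a) gives $\mathcal P(\psi_0)\le0$. We apply \eqref{eq:free} to $\psi_0$ and $\psi$.

For $\psi_0$ the integral is at least $-\eta$, because $\lambda\le\nu$. So the positive measure $\nu-\lambda$ has mass at most $5\eta/\kappa$. If $M\ge0$ is an upper bound for $\log|\Phi'|+\psi$, the inequality for $\psi$ then gives
\[
\chi(\nu)+\int\psi\,d\nu\le4\eta+5M\eta/\kappa .
\]
Let $\eta\to0$. We obtain $\chi(\nu)\le-\int\psi\,d\nu$ whenever $\mathcal P(\psi)\le0$, so $\chi(\nu)\le h(\nu)$ by (c).

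By (a), almost every ergodic component of $\nu$ has $h=\chi$. This number is positive by Assumption~\ref{A3}(ii), so the component is absolutely continuous by (b). This proves the first assertion.

\emph{Step 5: interspike intervals.} Measures on attracting cycles and ergodic absolutely continuous measures are physical. If there is only one physical measure $\mu$, then $\nu_j\to\mu$ for every choice of the $\nu_j$.

The observable $H(\tau N,\dots,\tau N\circ\Psi^{k-1})$ is bounded and has finitely many discontinuities. On the basin of a numerical measure, its time average is therefore its integral. By Lemma~\ref{lem:error} it converges uniformly to the continuous function $H(T,\dots,T\circ\Phi^{k-1})$. Since the basins cover almost all of $J$, the proof is complete.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Choosing the time step and the cutoff together}

For the exponential model, $\rho(\theta)\sim\theta e^{-\theta}$ and $\sigma=\tau^{1+o(1)}$. For the quartic model, $\rho(\theta)\asymp\theta^{-2}$ and $\theta_-\asymp\min(\theta,(\theta/\tau)^{1/4})$. For any fixed $\delta>0$, condition \eqref{eq:adm} thus holds for small $\tau$ in the ranges
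\begin{align*}
(\tfrac12+\delta)\log\tfrac1\tau\le\theta&\le\tau^{-1/2+\delta}&&\text{(exponential model)},\\
\tau^{-1/5-\delta}\le\theta&\le\tau^{-5/7+\delta}&&\text{(quartic model)}.
\end{align*}
Both ranges include cutoffs with $\tau F'(\theta)\to\infty$, for which the upstroke is not resolved. The lower bounds say that, for a given cutoff, the time step should not be too small. We now show that they cannot be relaxed.

\subsection{A more precise simulation can have the wrong statistics}

The cutoff shifts the adaptation map by about $\rho(\theta)$. This shift can place the map in a periodic window that survives perturbations of size about $\rho(\theta)^2$. Such windows are classical in smooth families \citep{thun,dk}. We need their persistence under discontinuous perturbations.

\begin{theorem}\label{th:sharp}
Consider the exponential or the quartic model, with any $b\ne0$. There are parameters $a,d>0$, $c$, $I$ and an interval $J$ satisfying Assumptions \ref{A1}--\ref{A3}, for which $\Phi$ has a unique physical measure, and this measure is absolutely continuous. There are also a repelling fixed point $\bar w$, a constant $\kappa>0$ and cutoffs $\theta_j\to\infty$ with the following properties.
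\begin{enumerate}
\item Let $\Psi_j:J\to J$ be any maps with $|\Psi_j-\Phi_{\theta_j}|\le\kappa^2\rho(\theta_j)^2$. Then all limit points of the empirical measures of orbits starting within $\kappa\rho(\theta_j)$ of $w^*$ tend to $\delta_{\bar w}$ as $j\to\infty$.
\item There are time steps $\tau_j\to0$ with $E=\sigma^{1/2+o(1)}$, and numerical measures of the Euler scheme, such that $\nu_j\to\delta_{\bar w}$.
\end{enumerate}
In particular, Theorem~\ref{th:main} is false for every $\gamma<1/2$.
\end{theorem}

\begin{proof}
Take the neuron of Proposition~\ref{prop:ex}. By Lemma~\ref{lem:exact}, $\Phi_\theta\to\Phi$ in $C^3$, the critical point remains $w^*$, and $\Phi_\theta=\Phi-ab\rho(\theta)(1+o(1))$. Let $\bar w_\theta$ be the continuation of $\bar w$. A first-order expansion gives
\begin{equation}\label{eq:unfold}
\Phi_\theta^3(w^*)-\bar w_\theta=-ab\,\Gamma\rho(\theta)(1+o(1)),
\end{equation}
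with $\Gamma\neq0$ as in Proposition~\ref{prop:ex}(iii).

Let $y_i(\theta)$ be the $i$th preimage of $w^*$ under the branch of $\Phi_\theta$ containing $\bar w_\theta$. For $\theta_0$ large, it depends continuously on $\theta\in[\theta_0,\infty]$. As $i\to\infty$, it converges to $\bar w_\theta$ at a uniform geometric rate, from alternate sides.

Take $i$ large, of the parity that puts $y_i(\theta)$ on the same side of $\bar w_\theta$ as $\Phi_\theta^3(w^*)$. Then $\Phi_\theta^3(w^*)-y_i(\theta)$ has opposite signs at $\theta_0$ and at $\infty$, so it vanishes in between. By \eqref{eq:unfold}, the cutoffs obtained in this way tend to infinity with $i$. These are the $\theta_j$.

For such a cutoff, $w^*$ has period $n=i+3$ under $\Phi_\theta$. Define $z_k$ and $D_k$ for this map. The points $z_1,\dots,z_{n-1}$ stay a fixed distance from $w^*$. All but a bounded number of them lie in any given neighbourhood of $\bar w$. The derivatives $D_k$ grow geometrically for $k<n$, and bounded distortion gives
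\[
D_{n-1}\asymp|z_3-\bar w_\theta|^{-1}\asymp\rho(\theta)^{-1}.
\]
Let $r=\kappa\rho(\theta)$. Suppose that $|x_0-w^*|\le r$ and $|x_{k+1}-\Phi_\theta(x_k)|\le r^2$ for all $k$. Since $r^2\sum_{k<n}D_k=O(r)$, the induction used for \eqref{eq:bind} applies and gives
\[
|x_k-z_k|\le Cr^2D_{k-1}\le C'\kappa r\qquad(1\le k\le n).
\]
For $\kappa\le1/C'$ we get $|x_n-w^*|\le r$. The sequence therefore stays within $r$ of the cycle forever, which proves (i).

For (ii), choose $\tau_j$ so that the first bound of Lemma~\ref{lem:error} equals $\kappa^2\rho(\theta_j)^2$. In both models this gives $E\sim\rho$ and $\sigma=\rho^{2+o(1)}$. By Theorem~\ref{th:chaos}, the interval in (i) meets the basin of a numerical measure $\nu_j$, and then $\nu_j\to\delta_{\bar w}$.
\end{proof}

For this neuron the exact interspike intervals have an absolutely continuous distribution, while the simulated ones concentrate at $T(\bar w)$. Part (i) applies to exact integration up to the cutoff. It also applies to any event-locating method, such as that of \citet{t10}, run at a sufficiently high precision. With the same cutoffs, the Euler scheme with the coarser step $\tau=e^{-\theta}$ (exponential model) or $\tau=\theta^{-3}$ (quartic model) has the right limit by Theorem~\ref{th:main}.

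\subsection{Limitations and open questions}

The expansion comes from the product $b\,T'$. When $b=0$ one has $\Psi'=(1-\tau a)^N$, so the scheme is a piecewise contraction and the argument does not apply. We also have no result when $T'$ vanishes on the attractor, and Theorem~\ref{th:main} gives no rate of convergence. The quadratic model, time-dependent inputs and networks remain open.

\appendix

\section{Properties of the Exact Model}

Let $(p,q)=\partial_x(v,w)$ along the solution starting from $(c,x)$, so that
\[
\dot p=F'(v)p-q,\qquad\dot q=abp-aq,\qquad(p,q)(0)=(0,1).
\]
Put $P(t)=\exp\int_0^tF'(v)\,ds$. The regularity and unimodality of $\Phi$ are due to \citet{tb}. We need them in the following form.

\begin{lemma}\label{lem:exact}
Suppose that every point of $J$ fires. Then constants $B$ and $R_0$ as in section~\ref{sec:one} exist. The functions $\Phi_\theta$ and $T_\theta$ converge to $\Phi$ and $T$ in $C^3(J)$, with
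\[
\Phi-\Phi_\theta=ab\rho(\theta)(1+o(1)),\qquad|T-T_\theta|\le C\rho(\theta).
\]
There is a continuous function $\varphi>0$ such that, uniformly on $J$ as $v\to\infty$,
\[
F(v)/P\to\varphi,\qquad p/P\to-T'\varphi,\qquad q=O(v).
\]
Formula \eqref{eq:dPhi} holds, and $\Phi_\theta'$ has the sign of $w^*-x$.
\end{lemma}

\begin{proof}
For bounded $w$ and large $v$, the orbits solve $dW/dv=g/f$ and $dt/dv=1/f$. These right-hand sides and their first three derivatives in $W$ are $O(v/F(v))$, which is integrable. Hence the points near a firing point also fire, with a common bound on $w$. Compactness gives $B$, and we then take $R_0$ large.

The same integrability gives convergence in $C^3$. The two estimates follow from $g/f\sim abv/F$ and $1/f\sim1/F$.

The pair $(f,g)$ also solves the variational equation, so Liouville's formula gives $fq-gp=(w^*-x)e^{-at}P$. At fixed $v$,
\[
\partial_xt=-\frac pf,\qquad\partial_xW=q-\frac{gp}f=(w^*-x)e^{-at}\frac Pf .
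\]
Finally, $\frac d{dt}\log(f/P)=-g/f$ is bounded for $v\ge R_0$. So $f/P$ converges uniformly to a positive limit $\varphi$, and the remaining assertions follow.
\end{proof}

\begin{lemma}\label{lem:mono}
Suppose that $x$ fires and that, for some real $\beta$, we have $\beta(F'(v)+a-\beta)\ge ab$ along its orbit. Then $T'(x)>0$. This applies with $\beta=0$ if $b<0$, and with $\beta=\sqrt{ab}$ if $b>0$ and $F'(v)+a\ge2\sqrt{ab}$.
\end{lemma}

\begin{proof}
The functions $y=-p$ and $z=q-\beta p$ start from $(0,1)$ and solve
\[
\dot y=(F'-\beta)y+z,\qquad\dot z=\bigl(\beta(F'+a-\beta)-ab\bigr)y+(\beta-a)z .
\]
The off-diagonal coefficients are nonnegative, so $z>0$. Hence $ye^{\beta t}/P$ is strictly increasing, and $T'\varphi=\lim y/P>0$.
\end{proof}

Following \citet{am}, a unimodal map is \emph{regular} if it is hyperbolic and its critical point is nondegenerate and neither periodic nor preperiodic. An analytic family is \emph{nontrivial} if its regular parameters are dense.

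\begin{lemma}\label{lem:typical}
In a nontrivial analytic one-parameter family of unimodal maps of an interval, Assumption~\ref{A3} holds for almost every parameter.
\end{lemma}

\begin{proof}
The parameters with a neutral cycle of a given period form a subanalytic set with empty interior. So neutral cycles occur for only countably many parameters, which we discard. By Ma\~n\'e's theorem \citep[Chapter III]{dmvs}, an ergodic measure whose support avoids the critical point is then carried by an attracting cycle or has $\chi>0$. This settles the regular parameters.

Almost every other map is Collet--Eckmann, has a polynomially recurrent critical point, is finitely renormalizable, and has a renormalization topologically conjugate to a quadratic polynomial \citep[Theorem B, Corollary C and \S1.4]{am}. This gives (i).

The deepest renormalization of such a map has only repelling cycles and is topologically exact on its core. All invariant measures of a smooth, topologically exact Collet--Eckmann map with only repelling cycles have $\chi>0$ \citep[Corollary A]{rl}. An ergodic measure whose support contains the critical point is carried by the orbit of this core. This gives (ii).
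\end{proof}

\section{A Chaotic Neuron Satisfying the Assumptions}\label{app:ex}

Chaos in the limit of slow adaptation was studied by \citet{rubin}. Here we take $d$ small together with $a$, which leads to an explicit limit map.

\begin{proposition}\label{prop:ex}
Let $F$ satisfy Assumption~\ref{A1} and let $b\ne0$. Choose $c$ and $I$ with $F'(c)>0$ and $w^*>bc$. For every small $a>0$ there are $d>0$ and an interval $J$ such that Assumptions \ref{A2} and \ref{A3} hold, and:
\begin{enumerate}
\item $\Phi$ has a unique physical measure on $J$, which is absolutely continuous;
\item $\bar w=z_3$ is a fixed point with $\Phi'(\bar w)<-1$, and the successive preimages of $w^*$ under the branch containing $\bar w$ converge to $\bar w$;
\item $\Gamma:=1+\Phi'(z_2)+\Phi'(z_2)\Phi'(z_1)-(1-\Phi'(\bar w))^{-1}\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The limit map.} Put $k=F'(c)$ and $g_0=w^*-bc$. In the variables $v=c+ag_0\xi/k^2$, $w=w^*+ag_0\zeta/k$ and $s=kt$, the system is
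\[
\xi'=F_a(\xi)-\zeta,\qquad\zeta'=-1+a(b\xi/k^2-\zeta/k),\qquad
F_a(\xi)=\frac{k\,(F(v)-F(c))}{ag_0}.
\]
Here $F_a(\xi)\ge\xi$, and $F_a(\xi)\to\xi$ locally in $C^3$ as $a\to0$.

Start from $(\xi,\zeta)=(0,1-y)$ with $y\in[0.04,2.5]$; this range defines $J$. For $a=0$ we have $\zeta=1-y-s$ and $\xi-\zeta+1=ye^s$. The orbit crosses a distant line $\xi=L$ at a height $\zeta_L$ satisfying
\[
\zeta_L=1-y+\log y-\log(L+1-\zeta_L).
\]
So $\zeta_L+\log L\to1-y+\log y$ in $C^3$ as $L\to\infty$. For fixed $L$, this crossing map depends continuously on $a$ in $C^3$.

For $L$ large and $a$ small, the region $\xi\ge L$, $|\zeta|\le\xi/2$ is forward invariant, since there
\[
|d\zeta/d\xi|\le C(1+a\xi)/F_a<1/2 .
\]
This bound is integrable, so the orbits fire. The first three $\zeta$-derivatives of $d\zeta/d\xi$ are $O(\xi^{-2}+a/F_a)$. Splitting at $\xi=1/a$ shows that their integrals over $[L,\infty)$ are $O(1/L+a\log(1/a))$. The passage from $\xi=L$ to the spike is therefore $C^3$-close to a translation.

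Choose $d$ so that the critical value, in the coordinate $y$, is a given $m\in[0.05,0.06]$. We have $d>0$, because $\zeta$ increases only where $\xi\ge1/(Ca)$, and by a bounded total amount. As $a\to0$, the adaptation map in the coordinate $y$ converges in $C^3$, uniformly in $m$, to
\[
S(y)=y-1-\log y+m .
\]
This map sends $[0.04,2.5]$ into $[0.05,2.33]$. The orbits stay in $v\ge c-O(a)$, so Lemma~\ref{lem:mono} gives $T'>0$. Thus Assumption~\ref{A2} holds for small $a$.

\emph{The critical orbit.} The critical point of $S$ is $1$. Its fixed point is $\bar y=e^{m-1}\in(0.38,0.40)$, with multiplier $1-1/\bar y<-1$. The difference $S^3(1)-\bar y$ exceeds $0.01$ at $m=0.05$ and is below $-0.05$ at $m=0.06$. Also $S(m)>1.9$, so
\[
1+\Bigl(1-\frac1{S(m)}\Bigr)\Bigl(2-\frac1m\Bigr)-\bar y<-5 .
\]
Hence for small $a$ there is a value of $m$ at which $z_3$ is the fixed point, and (iii) holds there.

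\emph{The Schwarzian derivative.} That of $S$ is $(1-4y)/(2y^2(y-1)^2)$. Let $y\in[0.38,2.5]$ with $y\neq1$, and put $Y=S(y)<1$. The Schwarzian derivative of $S^2$ at $y$ is negative if and only if
\begin{equation}\label{eq:schw}
\frac{(y-1)^4(1-4Y)}{Y^2(1-Y)^2}<4y-1 .
\end{equation}
This is clear if $Y\ge1/4$. Otherwise $X:=Y-m<1/5$, which forces $0.49<y<1.78$. By Jensen's inequality,
\[
X=(y-1)^2\int_0^1\frac{t\,dt}{1+t(y-1)}\ge\frac{3(y-1)^2}{2(1+2y)} .
\]
So $(y-1)^4\le\frac49(1+2y)^2X^2<2(4y-1)X^2$ on this range. Furthermore,
\[
\frac{X^2(1-4Y)}{Y^2(1-Y)^2}\le\Bigl(1-\frac1{20Y}\Bigr)^2(1-2Y).
\]
The right side is at most $0.36$ for $1/20\le Y\le1/8$, and at most $0.48$ for $1/8\le Y\le1/4$. This proves \eqref{eq:schw}.

For $Q=S^2$ we thus have $2Q'Q'''-3(Q'')^2<0$ on $[0.38,2.5]$, including at the critical point. This inequality persists for small $a$.

\emph{Conclusion.} At the chosen parameter, every orbit of $\Phi$ in $J$ enters the interval between $z_2$ and $\bar w$. On this interval $\Phi^2$ is a surjective unimodal map with negative Schwarzian derivative, and its critical point lands on the repelling fixed point $\bar w$.

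Such a map has only repelling cycles, by Singer's theorem \citep{dmvs}. It has an absolutely continuous invariant probability whose basin has full measure \citep{mis}. It is Collet--Eckmann, so all its invariant measures have positive exponent \citep{ns}. This gives Assumption~\ref{A3} and (i).

Finally, the increasing map $\Phi^2$ has no fixed point strictly between $\bar w$ and $w^*$, since the one closest to $\bar w$ would not be repelling. The preimages in (ii) therefore converge to $\bar w$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Avila and Moreira(2005)]{am} Avila, A. and Moreira, C.~G. (2005). Phase-parameter relation and sharp statistical properties for general families of unimodal maps. \emph{Contemp. Math.} 389. arXiv:math/0306156.
\bibitem[Baladi and Viana(1996)]{bv} Baladi, V. and Viana, M. (1996). Strong stochastic stability and rate of mixing for unimodal maps. \emph{Ann. Sci. \'Ec. Norm. Sup.} 29.
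\bibitem[Benedicks and Carleson(1985)]{bc} Benedicks, M. and Carleson, L. (1985). On iterations of $1-ax^2$ on $(-1,1)$. \emph{Ann. of Math.} 122.
\bibitem[Benedicks and Young(1992)]{by} Benedicks, M. and Young, L.-S. (1992). Absolutely continuous invariant measures and random perturbations for certain one-dimensional maps. \emph{Ergodic Theory Dynam. Systems} 12.
\bibitem[Brette and Gerstner(2005)]{bg} Brette, R. and Gerstner, W. (2005). Adaptive exponential integrate-and-fire model as an effective description of neuronal activity. \emph{J. Neurophysiol.} 94.
\bibitem[Buzzi et~al.(2022)]{bcs} Buzzi, J., Crovisier, S. and Sarig, O. (2022). Continuity properties of Lyapunov exponents for surface diffeomorphisms. \emph{Invent. Math.} 230.
\bibitem[Cowieson and Young(2005)]{cy} Cowieson, W. and Young, L.-S. (2005). SRB measures as zero-noise limits. \emph{Ergodic Theory Dynam. Systems} 25.
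\bibitem[de~Melo and van Strien(1993)]{dmvs} de Melo, W. and van Strien, S. (1993). \emph{One-Dimensional Dynamics}. Springer.
\bibitem[Dobbs(2014)]{dobbs} Dobbs, N. (2014). On cusps and flat tops. \emph{Ann. Inst. Fourier} 64.
\bibitem[Dobbs and Korepanov(2018)]{dk} Dobbs, N. and Korepanov, A. (2018). On the timescale at which statistical stability breaks down. arXiv:1807.03652.
\bibitem[Dou et~al.(2026)]{dou} Dou, X., Chen, F., Lin, K.~K. and Xiao, Z.-C. (2026). Numerical analysis for leaky-integrate-fire networks under Euler--Maruyama. arXiv:2603.10854.
\bibitem[Glendinning and Kowalczyk(2010)]{gk} Glendinning, P. and Kowalczyk, P. (2010). Micro-chaotic dynamics due to digital sampling in hybrid systems of Filippov type. \emph{Physica D} 239.
\bibitem[Haller and St\'ep\'an(1996)]{hs} Haller, G. and St\'ep\'an, G. (1996). Micro-chaos in digital control. \emph{J. Nonlinear Sci.} 6.
\bibitem[Hansel et~al.(1998)]{hansel} Hansel, D., Mato, G., Meunier, C. and Neltner, L. (1998). On numerical simulations of integrate-and-fire neural networks. \emph{Neural Comput.} 10.
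\bibitem[Izhikevich(2003)]{izh} Izhikevich, E.~M. (2003). Simple model of spiking neurons. \emph{IEEE Trans. Neural Netw.} 14.
\bibitem[Lasota and Yorke(1973)]{ly} Lasota, A. and Yorke, J.~A. (1973). On the existence of invariant measures for piecewise monotonic transformations. \emph{Trans. Amer. Math. Soc.} 186.
\bibitem[Ledrappier(1981)]{led} Ledrappier, F. (1981). Some properties of absolutely continuous invariant measures on an interval. \emph{Ergodic Theory Dynam. Systems} 1.
\bibitem[Li and Yorke(1978)]{liy} Li, T.-Y. and Yorke, J.~A. (1978). Ergodic transformations from an interval into itself. \emph{Trans. Amer. Math. Soc.} 235.
\bibitem[Misiurewicz(1981)]{mis} Misiurewicz, M. (1981). Absolutely continuous measures for certain maps of an interval. \emph{Publ. Math. IH\'ES} 53.
\bibitem[Misiurewicz and Szlenk(1980)]{ms} Misiurewicz, M. and Szlenk, W. (1980). Entropy of piecewise monotone mappings. \emph{Studia Math.} 67.
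\bibitem[Nowicki and Sands(1998)]{ns} Nowicki, T. and Sands, D. (1998). Non-uniform hyperbolicity and universal bounds for S-unimodal maps. \emph{Invent. Math.} 132.
\bibitem[Przytycki(1993)]{prz} Przytycki, F. (1993). Lyapunov characteristic exponents are nonnegative. \emph{Proc. Amer. Math. Soc.} 119.
\bibitem[Rivera-Letelier(2012)]{rl} Rivera-Letelier, J. (2012). Asymptotic expansion of smooth interval maps. arXiv:1204.3071.
\bibitem[Rubin et~al.(2017)]{rubin} Rubin, J.~E., Signerska-Rynkowska, J., Touboul, J.~D. and Vidal, A. (2017). Wild oscillations in a nonlinear neuron model with resets: (I) Bursting, spike adding and chaos. \emph{Discrete Contin. Dyn. Syst. B} 22. arXiv:1611.02740.
\bibitem[Ruelle(1978)]{ruelle} Ruelle, D. (1978). An inequality for the entropy of differentiable maps. \emph{Bol. Soc. Brasil. Mat.} 9.
\bibitem[Shen(2013)]{shen} Shen, W. (2013). On stochastic stability of non-uniformly expanding interval maps. \emph{Proc. London Math. Soc.} 107. arXiv:1107.2537.
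\bibitem[Thunberg(2001)]{thun} Thunberg, H. (2001). Unfolding of chaotic unimodal maps and the parameter dependence of natural measures. \emph{Nonlinearity} 14.
\bibitem[Touboul(2008)]{t08} Touboul, J. (2008). Bifurcation analysis of a general class of nonlinear integrate-and-fire neurons. \emph{SIAM J. Appl. Math.} 68.
\bibitem[Touboul(2010)]{t10} Touboul, J. (2010). On the simulation of nonlinear bidimensional spiking neuron models. arXiv:1008.1954.
\bibitem[Touboul and Brette(2009)]{tb} Touboul, J. and Brette, R. (2009). Spiking dynamics of bidimensional integrate-and-fire neurons. \emph{SIAM J. Appl. Dyn. Syst.} 8.
\bibitem[Tsujii(1992)]{tsujii} Tsujii, M. (1992). Small random perturbations of one-dimensional dynamical systems and Margulis--Pesin entropy formula. \emph{Random Comput. Dynam.} 1.
\bibitem[Walters(1982)]{walters} Walters, P. (1982). \emph{An Introduction to Ergodic Theory}. Springer.
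\end{thebibliography}

\end{document}
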